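# Finding a Weak Gaussian Factor with Many Unknown Lag Weights Is as Hard as Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional Gaussian series of length $N$ is examined for one latent factor in white noise of unknown covariance. The series is an autoregression of order $m$ with vanishing serial dependence, where $m$ may grow with $K$ and $N\gg mK\log N$. Let $\theta$ be the norm of the whitened autoregressive coefficients and put $\chi=N\theta^2/K$.

If the factor may be correlated with past noise and $\sqrt m\log K=o(K)$, the sharp threshold for detection and for nontrivial estimation is $\chi=\sqrt m$. If the factor is independent of the noise and $m=o(K)$, the sharp threshold falls to $\chi=1/2$.

In the second case a hierarchy of augmented autocovariance matrices is constructed. For $k=O(m)$, level $k$ succeeds above
$$\chi=\tfrac12\sqrt{(m+k)/(k+1)}$$
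in time polynomial in $N$ and $\binom{m+k}{k+1}$.

A polynomial time reduction from tensor PCA is also given. Under the standard tensor PCA conjecture, when $m$ is a rational power of $K$ and $N$ is polynomial in $K$, no polynomial time test succeeds at $\chi\le m^{1/2-\beta}$ for any fixed $\beta>0$. A gap between statistical and computational limits thus arises, under that conjecture, for a single Gaussian factor with no sparsity.

## Terminology

### Matrix Notations

1. The spectral, Frobenius and Euclidean norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$.
2. For $T=[T_1\ \cdots\ T_m]$ with square blocks, $T^\sharp=[T_1^\top\ \cdots\ T_m^\top]$.
3. A *standard Gaussian* array has independent $N(0,1)$ entries.
4. A *sign vector* in $\mathbb R^n$ has independent entries, uniform on $\pm n^{-1/2}$.

### Order Notations

1. Limits are taken as $K\to\infty$, uniformly in the unknown parameters. "With high probability" means with probability tending to one.
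2. The constant $C$ may change between lines.
3. Running times count real operations and Gaussian draws. An eigenvalue decomposition (EVD) is charged polynomial cost.

## 1. Introduction

A factor model writes an observed series as
$$y_n=Qf_n+\text{white noise},\qquad n=1,\dots,N,$$
where $f_n$ has low dimension $p$. White noise has no autocovariance at nonzero lags, whatever its covariance matrix. The model order $p$ and the loadings $Q$ can therefore be sought in the augmented matrix
$$\tilde M=[\tilde\Sigma_{yy}(1)\ \cdots\ \tilde\Sigma_{yy}(m)].$$

Lam, Yao and Bathia [2] use the EVD of $\tilde M\tilde M^\top$. The thesis [1] aims to improve on it with a rank revealing QR decomposition of $\tilde M$. It stresses that the factors may be correlated with past noise, and that $m$ has to be large when the informative lags are unknown.

This leaves a basic question. When $m$ is large, by how much can any method improve on the EVD? For a weak Gaussian factor, the answer is shown here to depend on the correlation with past noise and on the computing time allowed.

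**Example 1.1.** Let $N=K^2$ and $m=K^{1/2}$, under the assumptions of Chapter 2. A factor that may depend on past noise becomes detectable at $\theta^2=K^{-3/4}$. A factor independent of the noise becomes detectable at $\theta^2=1/(2K)$. However, a polynomial time test for the latter at $\theta^2=K^{-0.76}$ would refute the tensor PCA conjecture.

### 1.1 Outline of the Proposed Approach

The entries of $\tilde M$ are dependent and not Gaussian. A one-pass correction turns $\tilde M$ into the coefficient matrix plus exactly Gaussian noise and a negligible remainder. Conversely, the whole series can be simulated from such a Gaussian matrix by running recursive least squares backwards. Each direction loses an arbitrarily small fraction of the sample, so sharp constants are preserved.

For a factor independent of the noise, the $l$-th block of the coefficient matrix is $\theta a_luu^\top$. The blocks thus form a rank-one tensor, of which the augmented matrix is one unfolding. This structure is exploited by tensoring the blocks with matrices that act on polynomials in the unknown weights $a_l$.

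### 1.2 Chapter Outline

Chapter 2 gives the model and the algorithm, and Chapter 3 reviews earlier work. Chapter 4 proves the reduction to a Gaussian matrix. Chapter 5 analyses the algorithm. Chapters 6 and 7 give the statistical and computational lower bounds.

### 1.3 Contributions

All results assume (A1)–(A3) below.

- **Equivalence.** With known noise covariance, the series and a Gaussian matrix model simulate each other in polynomial time, up to a factor $1\pm\epsilon$ in sample size (Theorem 4.1).
- **Correlation with past noise.** If $\sqrt m\log K=o(K)$, the EVD of the corrected matrix attains the sharp threshold $\chi=\sqrt m$ (Theorems 5.1 and 6.1).
- **Independent factor.** If $m=o(K)$, the sharp threshold is $\chi=1/2$. Between it and $O(\sqrt m)$, time $N^{O(1)}\exp(O(m\chi^{-2}\log 4\chi))$ suffices (Corollary 5.1 and Theorem 6.1).
- **Computational barrier.** When $m$ is a rational power of $K$ and $N$ is polynomial, improving on $\sqrt m$ by a power of $m$ in polynomial time would refute the tensor PCA conjecture (Theorem 7.1).

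## 2. Data Model and Summary of Algorithm

### 2.1 Assumptions on the Data

**(A1)** The observations are $y_n=\Sigma^{1/2}z_n$, where $\Sigma$ is unknown and positive definite. The series $z_n$ is the causal stationary solution of
$$z_n=Bx_n+\varepsilon_n,\qquad x_n=(z_{n-1}^\top,\dots,z_{n-m}^\top)^\top .$$
Here $B=[B_1\ \cdots\ B_m]$ and the $\varepsilon_n$ are independent $N(0,I_K)$.

**(A2)** $\sup_\omega\|\sum_lB_le^{\mathrm il\omega}\|\le\eta\le1/2$.

**(A3)** $\eta\to0$, $\log N\le K$ and $mK\log N=o(\eta^2N)$.

By (A2), $\|B\|\le\eta$, and the covariance of every finite stretch of $z$ lies between $(1+\eta)^{-2}I$ and $(1-\eta)^{-2}I$.

#### Factor Strength

Model order zero means $B=0$. Model order one means $B=\theta uw^\top$ for unit vectors $u\in\mathbb R^K$ and $w\in\mathbb R^{mK}$. The loading vector is $h=\Sigma^{1/2}u$, and the strength is
$$\chi=N\theta^2/K .$$
For given $\theta$, two classes are considered, both subject to (A2).

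- **The general class $\mathcal G$** allows every $w$. Then $y_n=hf_n+\Sigma^{1/2}\varepsilon_n$ with $f_n=\theta w^\top x_n$. This factor is correlated with past noise only, as permitted in [1].
- **The exogenous class $\mathcal E$** requires $w=a\otimes u$ for a unit vector $a\in\mathbb R^m$. Thus $B_l=\theta a_luu^\top$.

In $\mathcal E$, the component $u^\top z_n$ is a scalar autoregression, and the other components are white and independent of it. Its covariance exceeds $I/4$, so it has the law of a stationary series plus independent white noise of variance $1/4$. Hence $y$ has the law of a one-factor model whose factor is independent of the noise at all times.

The accuracy of an estimate $\hat h$ is measured by
$$\operatorname{ov}(\hat h)=\langle\Sigma^{-1/2}\hat h,u\rangle^2/|\Sigma^{-1/2}\hat h|^2 .$$

**Definition 2.1.** A test *detects* a class if its worst-case error probabilities, over $B=0$ and over the class, tend to zero. A procedure *resolves* the class if it detects it and the worst-case value of $\mathbb E\operatorname{ov}(\hat h)$ stays bounded away from zero. The class is *hidden* if, even with $\Sigma=I$ known, no test detects it and this worst-case value tends to zero for every estimate.

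### 2.2 Summary of the Algorithm

Let $\mathcal P_j$ have an orthonormal basis $e_\nu$ indexed by the $\nu\in\mathbb Z_{\ge0}^m$ with $\sum_l\nu_l=j$. For a level $k\ge0$, define $b_l:\mathcal P_{k+1}\to\mathcal P_k$ by
$$b_le_\nu=\sqrt{\nu_l/(k+1)}\;e_{\nu-1_l},$$
where $\nu-1_l$ lowers the $l$-th entry by one. Put
$$\mathcal L(T)=\sum_{l=1}^mT_l\otimes b_l,\qquad r=\sqrt{\frac{m+k}{k+1}},\qquad D=\dim\mathcal P_{k+1}=\binom{m+k}{k+1}.$$
At level zero, $\mathcal L(T)$ is $T$ with its columns reordered.

The algorithm uses small constants $\epsilon,c>0$. Set $\delta=\epsilon/5$, $\tau=(1-\epsilon)N$ and $L=\lceil\log N\rceil$.

1. Let $\hat\Sigma$ be the average of $y_ny_n^\top$ over the first $\lceil\delta N\rceil$ observations. Put $\tilde y_n=\hat\Sigma^{-1/2}y_n$, and let $\tilde x_n$ stack $\tilde y_{n-1},\dots,\tilde y_{n-m}$.

2. Cut the following observations into consecutive blocks $I_0,\dots,I_L$ of lengths
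$$n_0=\lfloor(1-4\delta)N\rfloor,\qquad n_j=\lfloor\delta N(2^{-j}+1/L)\rfloor\quad(j\ge1).$$

3. With $R_0=I$ and $\Gamma_j=n_j^{-1}\sum_{n\in I_j}\tilde x_n\tilde x_n^\top$, compute
$$\kappa_n=R_j^\top\tilde x_n/n_j\quad(n\in I_j),\qquad R_{j+1}=(I-\Gamma_j)R_j .$$
As a safeguard, set the weights to zero from the first time that $\sum\kappa_n\kappa_n^\top\preceq I/\tau$ would fail.

4. With an independent standard Gaussian matrix $G$, form
$$\hat M=\sum_n\tilde y_n\kappa_n^\top+G\Big(I/\tau-\sum_n\kappa_n\kappa_n^\top\Big)^{1/2}.$$

5. In the *symmetric* version, put $\hat Y=\sqrt{\tau/2}\,\mathcal L(\hat M+\hat M^\sharp)$. In the *plain* version, put $k=0$ and $\hat Y=\sqrt\tau\hat M$.

6. Declare model order one if $\|\hat Y\|>\sqrt K(r+1+c)$, and zero otherwise.

7. Reshape a leading left singular vector of $\hat Y$ into a $K\times\dim\mathcal P_k$ matrix. Draw a column with probability equal to its squared norm, normalize it to get $\hat u$, and return $\hat h=\hat\Sigma^{1/2}\hat u$.

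The contribution of $I_0$ to $\hat M$ is the augmented autocovariance matrix of the whitened data. The plain version is therefore the EVD method applied to a corrected $\tilde M$.

## 3. Existing Algorithms

### 3.1 EVD and QR Methods

The analyses in [1, 2, 3] keep $m$ fixed and mainly concern factors whose strength grows with $K$. For one lag, isotropic noise and $K$ proportional to $N$, Li, Wang and Yao [4] locate the phase transition of the sample singular values. Fluctuations of the spiked eigenvalues are studied in [5].

These works describe particular statistics. The present results concern all procedures and a growing number of lags, in the different regime (A3).

### 3.2 Spiked Matrices and Tensors

The singular value transition of a spiked Gaussian matrix is known, including for diverging aspect ratio [6]. The second moment argument of Chapter 6 is also standard [7]. The new step in using them here is the transfer to time series.

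Tensor PCA was introduced in [8]. Spectral hierarchies that trade time for signal strength are due to Wein, El Alaoui and Moore [9] and to Hastings [10]. The use of symmetric powers follows [10]. Sharp transitions at some fixed levels were obtained in [11], and logarithmic losses in the trade-off were removed in [12]. Chapter 5 gives an explicit constant for $K\times K\times m$ tensors over a growing range of levels, reaching the statistical threshold when $m=o(K)$.

Lemma 5.3 is a real, centred relative of a bound of Haagerup and Thorbjørnsen [13]. Its proof uses the familiar splitting into creation and annihilation operators.

### 3.3 Gaussian Approximations

Removing bias with weights that depend only on the past is the idea of online debiasing [14]. The simulation in Chapter 4 is related to Gaussian cloning in average-case reductions [15] and to adaptive composition of Gaussian mechanisms [16]. Asymptotic equivalence for a scalar stationary series is proved in [17].

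## 4. Reduction to a Gaussian Matrix

Let $\mathsf G(t)$ be the experiment that observes $T=\sqrt t\,B+W$, with $W$ standard Gaussian.

**Theorem 4.1.** Assume (A1)–(A3) with $\Sigma=I$, and fix $\epsilon\in(0,1)$. There are randomized polynomial time maps, not depending on $B$, that take

1. an observation of $\mathsf G((1+\epsilon)N)$ to the series $y_1,\dots,y_N$;
2. the series to an observation of $\mathsf G((1-\epsilon)N)$.

Both have total variation error $o(1)$, uniformly over matrices $B$ of any rank.

**Theorem 4.2.** Assume (A1)–(A3) with $\Sigma$ unknown, and let $N\|B\|_F^2=O(K\sqrt m)$. There are a random orthogonal matrix $O$ and an independent standard Gaussian matrix $W$ such that
$$\sqrt\tau\hat M=\sqrt\tau\,OB(I_m\otimes O^\top)+W+\Xi,\qquad \|\Xi\|+\|\Xi^\sharp\|=o_P(\sqrt K).$$

Both proofs need the following lemma, which is proved in the Appendix.

**Lemma 4.1.** Let $q\in\{1,m\}$ and $n\ge qK$. Let $\Gamma$ be the average outer product of $n$ consecutive windows $(z_{t-1}^\top,\dots,z_{t-q}^\top)^\top$. Then $\|\mathbb E\Gamma-I\|\le C\eta$, and with probability at least $1-Ce^{-K}$,
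$$\|\Gamma-\mathbb E\Gamma\|\le C\sqrt{qK/n}.$$

**Proof of Theorem 4.1(1).** Put $t=(1+\epsilon)N$, $Z=\sqrt t\,T$ and $P=tI$. The series is generated from time $-mL+1$ onward, with all earlier values equal to zero.

At each step, let $x$ stack the last $m$ generated values. Abort if $x^\top P^{-1}x\ge1$. Otherwise draw $g\sim N(0,I_K)$, output
$$z=ZP^{-1}x+\sqrt{1-x^\top P^{-1}x}\;g,$$
and replace $(Z,P)$ by $(Z-zx^\top,\ P-xx^\top)$.

The following property is maintained: given the values generated so far, $Z$ has mean $BP$ and independent Gaussian rows of covariance $P$. It holds initially. Suppose it holds before a step. Then, conditionally on the past:

- $z$ has law $N(Bx,I_K)$;
- the $i$-th row of $Z$ has covariance $x$ with the $i$-th entry of $z$;
- hence $Z-zx^\top$ is independent of $z$, with mean $B(P-xx^\top)$ and row covariance $P-xx^\top$.

So the property persists. Until an abort, the output has exactly the law of the autoregression $z^0$ started from zero.

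No abort occurs if $\sum xx^\top\prec tI$, where the sum runs over all $N+mL=(1+o(1))N$ steps. This is a symmetric convex condition on the series. By Lemma 4.1, the stationary series meets it with high probability. The stationary series equals $z^0+z'$, where $z'$ is the independent contribution of the innovations up to time $-mL$. By Anderson's inequality, $z^0$ meets the condition with at least the same probability.

It remains to compare $z^0$ with the stationary series at times $1,\dots,N$. Let $\mathcal B$ be convolution with $(B_l)$, so that $z=\sum_{j\ge0}\mathcal B^j\varepsilon$ and $\|\mathcal B\|\le1/2$. Only terms with $j>L$ contribute to $z'$ at positive times. Its covariance there has norm at most $4^{-L}$, whereas the stationary covariance is at least $4I/9$. The Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance by $C\sqrt{KN}\,4^{-L}=o(1)$. ∎

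**Proof of Theorem 4.2.** *Whitening.* Write the polar decomposition
$$V=\hat\Sigma^{-1/2}\Sigma^{1/2}=(I+\Delta)O .$$
The matrix $(V^\top V)^{-1}$ is the average of $z_nz_n^\top$ over the initial segment. Its mean is $I+B\operatorname{Cov}(x_n)B^\top$. Lemma 4.1 with $q=1$ and (A3) give
$$\|\Delta\|=O_P\big(\sqrt{K/N}+\|B\|^2\big)=o_P(m^{-1/2}).\tag{4.1}$$
After the initial segment,
$$\tilde y_n=\tilde B\tilde x_n+(I+\Delta)O\varepsilon_n,\qquad\tilde B=VB(I_m\otimes V^{-1}).$$

*The weights.* Every block has length at least $\delta N/(2L)$. By Lemma 4.1, (A3) and (4.1), there is a deterministic $\gamma\to0$ such that, with high probability, $\|\Gamma_j-I\|\le\gamma$ for all $j$. On this event $\|R_j\|\le\gamma^j$ and
$$\Big\|\sum_{j=0}^L\frac{R_j^\top\Gamma_jR_j}{n_j}\Big\|\le(1+\gamma)\Big(\frac1{n_0}+\sum_{j\ge1}\frac{(2\gamma^2)^j}{\delta N}\Big)<\frac1\tau .$$
The safeguard is therefore not used. The identity $\Gamma_jR_j=R_j-R_{j+1}$ then gives, for large $K$,
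$$\sum_n\tilde x_n\kappa_n^\top=I-R_{L+1},\qquad\|R_{L+1}\|\le N^{-2}.$$

*The noise.* On the whole probability space, define
$$W'=\sqrt\tau\sum_nO\varepsilon_n\kappa_n^\top,\qquad W=W'+G\Big(I-\tau\sum_n\kappa_n\kappa_n^\top\Big)^{1/2}.$$
For a deterministic matrix $\Phi$, integration over $G$ gives
$$\mathbb E_G\,e^{\mathrm i\langle\Phi,W\rangle}=e^{-\|\Phi\|_F^2/2}\prod_n\exp\Big(\mathrm i\sqrt\tau\langle\Phi\kappa_n,O\varepsilon_n\rangle+\frac\tau2|\Phi\kappa_n|^2\Big).$$
Each $\kappa_n$ is determined before time $n$. The partial products thus form a martingale of mean one, which is bounded because of the safeguard. Hence $W$ is standard Gaussian conditionally on the initial segment, and in particular is independent of $O$.

*The remainder.* With high probability,
$$\sqrt\tau\hat M=\sqrt\tau\tilde B+W+\Delta W'-\sqrt\tau\tilde BR_{L+1}.\tag{4.2}$$
The last term has Frobenius norm $o(1)$. Replacing $\tilde B$ by $OB(I_m\otimes O^\top)$ changes the first term, in Frobenius norm, by at most
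$$C\sqrt N\|\Delta\|\|B\|_F=o_P(\sqrt K).$$
Finally, $W'=\mathbb E_GW$. Jensen's inequality bounds both $\mathbb E\|W'\|$ and $\mathbb E\|W'^\sharp\|$ by $\sqrt K+\sqrt{mK}$. By (4.1), both $\|\Delta W'\|$ and $\|(\Delta W')^\sharp\|$ are $o_P(\sqrt K)$. ∎

**Proof of Theorem 4.1(2).** Run Steps 1–4 with $\hat\Sigma=I$ and with $\epsilon/2$ in place of $\epsilon$. Then $\Delta=0$ and $O=I$, so (4.2) holds with no condition on $\|B\|_F$.

Add independent Gaussian noise to $\hat M$ to raise the noise variance to $1/((1-\epsilon)N)$, and rescale. The added variance is of order $1/N$. Conditionally on everything else, it absorbs the shift $BR_{L+1}$ at a total variation cost of at most $C\sqrt N\|BR_{L+1}\|_F=o(1)$. ∎

## 5. Model Order and Loading Vector

**Theorem 5.1.** Assume (A1)–(A3) and
$$r\log(KD)=o(K).\tag{5.1}$$
Consider either of the following cases:

1. the class $\mathcal E$, the symmetric algorithm at level $k$, and $\chi_*=r/2$;
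2. the class $\mathcal G$, the plain algorithm, and $\chi_*=\sqrt m$.

Suppose $\chi/\chi_*$ stays in a compact subset of $(1,\infty)$. Then, for sufficiently small constants $\epsilon$ and $c$, the algorithm resolves the class in time $(ND)^{O(1)}$.

At any fixed level, (5.1) holds when $\sqrt m\log K=o(K)$. Five lemmas are needed.

**Lemma 5.1.** The matrices $b_l$ have the following properties.

1. $\sum_lb_l^\top b_l=I$ and $\sum_lb_lb_l^\top=r^2I$.
2. $\|\mathcal L(T)\|\le\|T\|$, for blocks $T_l$ of any common size.
3. For a unit vector $a$, put $b(a)=\sum_la_lb_l$ and $a^{[j]}=(\sqrt{j!/\nu!}\,a^\nu)_\nu\in\mathcal P_j$. Then $|a^{[j]}|=1$, $\|b(a)\|\le1$ and $b(a)a^{[k+1]}=a^{[k]}$.

*Proof.* The two sums in (1) are diagonal. Their entries are $\sum_l\nu_l/(k+1)$ on $\mathcal P_{k+1}$ and $\sum_l(\nu_l+1)/(k+1)$ on $\mathcal P_k$.

For (2), $\mathcal L(T)$ is the product of $T\otimes I$ and the block column with entries $I\otimes b_l$. That column is an isometry by (1).

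For (3), use the multinomial theorem, part (2) with scalar blocks, and the entrywise identity $b_la^{[k+1]}=a_la^{[k]}$. ∎

### 5.1 The Noise Matrix

Let $X$ be either $\mathcal L(W)$ or $\mathcal L(W+W^\sharp)/\sqrt2$. Index the entries of $W$ by $\alpha=(l,i,p)$. Then
$$X=\sum_\alpha W_\alpha H_\alpha,\qquad H_\alpha=F_{ip}\otimes b_l,$$
where $F_{ip}$ is the matrix unit $E_{ip}$ or $(E_{ip}+E_{pi})/\sqrt2$, respectively. With $K'=K$ or $K+1$, respectively,
$$\sum_{i,p}F_{ip}^\top F_{ip}=\sum_{i,p}F_{ip}F_{ip}^\top=K'I .$$

Consider vector-valued polynomials in $W$, with the norm $\|\psi\|_2^2=\mathbb E|\psi|^2$. Let $\mathcal H_j$ be the span of the Hermite polynomials of total degree $j$. These spaces are mutually orthogonal.

Let $\partial_\alpha$ be differentiation in $W_\alpha$. Its adjoint $\partial_\alpha^*=W_\alpha-\partial_\alpha$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$. The standard identities are
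$$\partial_\alpha\partial_{\alpha'}^*=1_{\alpha=\alpha'}+\partial_{\alpha'}^*\partial_\alpha,\qquad\sum_\alpha\|\partial_\alpha\psi\|_2^2=j\|\psi\|_2^2\quad(\psi\in\mathcal H_j).$$
Define
$$A_1=\sum_\alpha H_\alpha\partial_\alpha^*,\qquad A_2=\sum_\alpha H_\alpha^\top\partial_\alpha^* .$$
Multiplication by $X$ is the operator $A_1+A_2^*$, and multiplication by $X^\top$ is $A_2+A_1^*$. For a fixed unit vector $u$, write $U=u\otimes I$, with the identity of whichever size is needed.

**Lemma 5.2.** For $\psi\in\mathcal H_j$ with $\|\psi\|_2=1$,
$$\big|\|A_1\psi\|_2^2-K'\big|\le2j,\qquad\big|\|A_2\psi\|_2^2-r^2K'\big|\le2jr^2,\tag{5.2}$$
$$\|U^\top A_1\psi\|_2^2\le2(j+1),\qquad\|U^\top A_2\psi\|_2^2\le2(j+1)r^2.\tag{5.3}$$

*Proof.* Put $\phi_\alpha=\partial_\alpha\psi$. The commutation identity gives
$$\|A_1\psi\|_2^2=\sum_\alpha\|H_\alpha\psi\|_2^2+\sum_{\alpha,\alpha'}\mathbb E\langle H_\alpha\phi_{\alpha'},H_{\alpha'}\phi_\alpha\rangle.\tag{5.4}$$
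The first sum is $K'$. Let $\phi_\alpha(p)$ denote the $p$-th of the $K$ blocks of $\phi_\alpha$. When $F_{ip}=E_{ip}$, the second sum equals
$$\sum_{l,l',i,p,p'}\mathbb E\big\langle b_l\phi_{l'ip'}(p),\ b_{l'}\phi_{lip}(p')\big\rangle .$$
By Cauchy–Schwarz and $\sum b_l^\top b_l=I$, its absolute value is at most $\sum_\alpha\|\phi_\alpha\|_2^2=j$.

In the symmetric case there are four such sums, each with coefficient $1/2$. They differ only by interchanging the last two subscripts of one or both factors $\phi$, and each obeys the same bound. This proves (5.2) for $A_1$.

Next apply (5.4) with $U^\top H_\alpha$ in place of $H_\alpha$. Cauchy–Schwarz gives
$$\|U^\top A_1\psi\|_2^2\le(j+1)\Big\|\sum_\alpha H_\alpha^\top UU^\top H_\alpha\Big\|.$$
The last norm is at most $2$, since $\sum F_{ip}^\top uu^\top F_{ip}$ equals $I$ or $I+uu^\top$.

For $A_2$, transpose the coefficients and use $\sum b_lb_l^\top=r^2I$. ∎

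**Lemma 5.3.** Under (5.1), $\|X\|\le\sqrt K(r+1+o(1))$ with high probability.

*Proof.* Multiplication by $\Psi=XX^\top-r^2K'I$ is the operator
$$A_1A_2+A_2^*A_1^*+A_1A_1^*+(A_2^*A_2-r^2K').$$
Each of the four terms maps distinct spaces $\mathcal H_j$ into orthogonal spaces. The last is self-adjoint on $\mathcal H_j$, with norm at most $2jr^2$ by (5.2). Hence, on polynomials of degree at most $2q-2$, the operator has norm at most
$$\Lambda=(2r+1)(K'+4q)+4qr^2 .$$
Applying it $q$ times to each constant basis vector gives
$$\mathbb E\operatorname{tr}\Psi^{2q}\le KD\,\Lambda^{2q}.$$
By (5.1), $q$ can be chosen with $\log(KD)\ll q\ll K/r$. Markov's inequality shows that, with probability at least $1-1/(KD)$,
$$\|\Psi\|\le(KD)^{1/q}\Lambda=(2r+1)K(1+o(1)).$$
Since $r=o(K)$, it follows that $\|X\|^2\le K(r+1)^2+o(Kr)$. ∎

### 5.2 The Effect of the Factor

Fix $1<\rho_0\le\rho_1<\infty$ and unit vectors $u$ and $a$. Put
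$$Y=X+s\sqrt K\,Ub(a)U^\top,\qquad s=\sqrt{\rho r},\qquad\rho\in[\rho_0,\rho_1].$$

**Lemma 5.4.** Under (5.1), for every sufficiently small constant $c>0$,
$$\|Y\|\ge\sqrt K(r+1+2c)$$
with high probability.

*Proof.* Start from the constants $\zeta_0=u\otimes a^{[k]}$ and $\xi_0=u\otimes a^{[k+1]}$. Define
$$\zeta_{j+1}=\frac{A_1\xi_j}{\|A_1\xi_j\|_2},\qquad\xi_{j+1}=\frac{A_2\zeta_j}{\|A_2\zeta_j\|_2}.$$
Both $\zeta_j$ and $\xi_j$ lie in $\mathcal H_j$, so each sequence is orthonormal. Only indices up to a fixed number $2n$ will be used.

The matrix $J_{ij}=K^{-1/2}\mathbb E\langle\zeta_i,Y\xi_j\rangle$ is tridiagonal. By Lemmas 5.1 and 5.2,
$$J_{00}=s,\qquad J_{j+1,j}=1+O(1/K),\qquad J_{j,j+1}=r+O(r/K),$$
and $J_{jj}=O(s/K)$ for $j\ge1$. All the error terms tend to zero. Let $J^0$ be the matrix with these errors removed.

Take the vector $v$ with entries $v_{2i}=\rho^{-i}$ and $v_{2i+1}=\rho^{-i}/s$ for $0\le i<n$, and zero beyond. Then
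$$|J^{0\top}v|^2=(sv_0+v_1)^2+\sum_{j\ge1}(rv_{j-1}+v_{j+1})^2=(r^2+1)|v|^2+s^2+1+2r\sum_jv_jv_{j+2}.$$
Put $S_n=\sum_{i<n}\rho^{-2i}$. The quantities $|v|^2$, $s^2+1$ and $\sum_jv_jv_{j+2}$ equal $1+s^{-2}$ times $S_n$, $\rho r$ and $S_{n-1}/\rho$, respectively. Therefore
$$\|J^0\|^2\ge r^2+1+r\,\frac{\rho+2S_{n-1}/\rho}{S_n}.$$

As $n\to\infty$, the fraction tends to $\rho+1/\rho>2$, uniformly on $[\rho_0,\rho_1]$. Fix $n$ so that it is at least $2+c_0$, with $0<c_0\le1$. Since $r\ge1$, this gives $\|J^0\|\ge r+1+c_0/5$.

There are thus polynomials $\zeta$ and $\xi$ of degree at most $2n$, with $\|\zeta\|_2=\|\xi\|_2=1$, such that
$$\mathbb E\langle\zeta,Y\xi\rangle\ge\sqrt K\,(r+1+c_0/5-o(1)).$$

By Lemma 5.1(2), $\|Y\|$ is a $\sqrt2$-Lipschitz function of $W$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Y\|\le2$. Gaussian hypercontractivity bounds the $L^4$ norms of $|\zeta|$ and $|\xi|$ by $3^n$. Hence
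$$\mathbb E\langle\zeta,Y\xi\rangle\le\mathbb E\big[\|Y\|\,|\zeta|\,|\xi|\big]\le\mathbb E\|Y\|+\sqrt2\cdot9^n .$$
Chebyshev's inequality now proves the lemma for any $c\le c_0/12$. ∎

**Lemma 5.5.** Assume (5.1) and fix $c>0$. There is $c'>0$ such that, with high probability, every unit vector $\zeta$ with $|Y^\top\zeta|\ge\sqrt K(r+1+c)$ satisfies $|U^\top\zeta|\ge c'$.

*Proof.* Since $D\ge2^{\min(k+1,m-1)}$ and $m\le r^2(k+1)$,
$$m\le r^2(1+\log_2D)=o(rK).$$
The matrix $XU$ is $\mathcal L$ applied to a $K\times m$ matrix whose columns are independent centred Gaussians of covariance at most $2I$. By Lemma 5.1(2), with high probability,
$$\|XU\|\le C(\sqrt K+\sqrt m)\le C\sqrt{rK}.$$
Put $t=|U^\top\zeta|\le1$. Expanding the square gives
$$|Y^\top\zeta|^2\le\|X\|^2+2s\sqrt K\,\|XU\|\,t+s^2Kt^2\le\|X\|^2+CrKt .$$
By the hypothesis and Lemma 5.3, $|Y^\top\zeta|^2-\|X\|^2\ge crK$ for large $K$. Thus $t\ge c/C$. ∎

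**Proof of Theorem 5.1.** Since $\chi=O(\sqrt m)$, Theorem 4.2 applies. Condition on $O$. By Lemma 5.1(2), the remainder $\Xi$ changes $\hat Y$ by $o_P(\sqrt K)$ in norm.

If $B=0$, Lemma 5.3 shows that order zero is declared with high probability.

In case 1, $\hat Y$ is within $o_P(\sqrt K)$ of the matrix $Y$ of Section 5.2, with $Ou$ in place of $u$ and $s^2=2(1-\epsilon)\chi$.

In case 2, multiply on the right by an orthogonal matrix that carries the right singular vector of the signal to $a\otimes Ou$, for some fixed unit $a$. This preserves the singular values, the left singular vectors and the law of $W$. The same description then holds with $s^2=(1-\epsilon)\chi$.

In both cases $\rho=(1-\epsilon)\chi/\chi_*$ stays in a compact subset of $(1,\infty)$ when $\epsilon$ is small. Lemma 5.4 shows that order one is declared with high probability.

The leading left singular vector $\zeta$ of $\hat Y$ then satisfies the hypothesis of Lemma 5.5. The random choice in Step 7 gives
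$$\mathbb E\big[\langle\hat u,Ou\rangle^2\mid\zeta,O\big]=|U^\top\zeta|^2\ge c'^2$$
on an event of high probability. Finally, $\Sigma^{-1/2}\hat h=O^\top(I+\Delta)^{-1}\hat u$, so $\operatorname{ov}(\hat h)=\langle\hat u,Ou\rangle^2+o_P(1)$. All matrices used have size polynomial in $N$ and $D$. ∎

**Corollary 5.1.** Assume (A1)–(A3), $m=o(K)$, $\liminf\chi>1/2$ and $\chi=O(\sqrt m)$. Then $\mathcal E$ is resolved in time
$$N^{O(1)}\exp\big(O(m\chi^{-2}\log4\chi)\big).$$
The time is polynomial if $m=O(\log K)$, or if $\chi/\sqrt m$ is bounded below by any positive constant.

*Proof.* Fix $1<\rho_0<\liminf2\chi$ and take the least $k$ with $r\le2\chi/\rho_0$. Since $r^2=1+(m-1)/(k+1)$, this level satisfies $k=O(m/\chi^2)$. Consecutive values of $r$ differ by a factor of at most $\sqrt2$, and $r=\sqrt m$ at level zero. Hence $2\chi/r$ is bounded.

The inequality $D\le(er^2)^{k+1}$ gives the stated time. It also gives
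$$r\log(KD)\le\sqrt m\log K+2(m+k)=o(K),$$
so Theorem 5.1 applies. ∎

## 6. Comparison with the EVD Method

**Theorem 6.1.** Assume (A1)–(A3).

1. If $\limsup\chi/\sqrt m<1$, then $\mathcal G$ is hidden.
2. If $\limsup\chi<1/2$, then $\mathcal E$ is hidden.

The priors used below must respect (A2). For independent uniform signs $\sigma_l$, with probability at least $1-N^{-2}$,
$$\sup_\omega\Big|\sum_{l\le m}\sigma_le^{\mathrm il\omega}\Big|\le C\sqrt{m\log N}.\tag{6.1}$$
This follows from Hoeffding's inequality at $8m$ equally spaced frequencies and Bernstein's inequality for trigonometric polynomials.

*Proof.* Take $\Sigma=I$ and let $u$ be a sign vector. In case 1, let $w$ be an independent sign vector. In case 2, take $w=a\otimes u$ with $a=(1,0,\dots,0)$.

Applying (6.1) to each of the $K$ coordinates in case 1, the supremum in (A2) is at most $C\theta\sqrt{\log N}$ with high probability. The same bound is immediate in case 2. It is $o(\eta)$ by (A3).

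By Theorem 4.1(1), it therefore suffices to prove the claims for
$$T=\lambda uw^\top+W,\qquad\lambda^2=(1+\epsilon)\chi K,$$
with $\epsilon$ small.

Let $\mathbb E_0$ refer to $T=W$, and let $\Lambda_{u,w}$ be the likelihood ratio. For an independent copy $(u',w')$, put $Z=\langle u,u'\rangle$. Then
$$\mathbb E_0\Lambda_{u,w}\Lambda_{u',w'}=\exp(\lambda^2Z\langle w,w'\rangle).$$
Given $Z$, this has mean at most $e^{tZ^2}$, where $t=\lambda^4/(2mK)$ in case 1 and $t=\lambda^2$ in case 2. In both cases $t\le(1-c_1)K/2$ for a constant $c_1>0$.

The variable $Z$ is sub-Gaussian with variance parameter $1/K$. Thus $\mathbb Ee^{t'Z^2}\le(1-2t'/K)^{-1/2}$ for $0\le t'<K/2$. Taking $t'=t$ and $t'=t+c_1K/4$ gives
$$\mathbb Ee^{tZ^2}=O(1),\qquad\mathbb EZ^2e^{tZ^2}=O(1/K).$$

By the first bound, the averaged likelihood ratio has bounded second moment. Any event of vanishing null probability then has vanishing probability under the prior, which excludes detection.

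By the second bound and Cauchy–Schwarz, every unit estimate $\hat u$ satisfies
$$\mathbb E\langle\hat u,u\rangle^2=\mathbb E_0\big\langle\hat u\hat u^\top,\ \mathbb E_{u,w}[\Lambda_{u,w}uu^\top]\big\rangle\le\big(\mathbb EZ^2e^{tZ^2}\big)^{1/2}\to0.\qquad∎$$

Thus, when $\sqrt m\log K=o(K)$, the corrected EVD method has the optimal worst-case threshold over $\mathcal G$. No pivoting rule or other procedure can improve even its constant.

In the Gaussian experiment, the law of $TT^\top$ does not depend on $w$. Rules based only on $TT^\top$ therefore also fail over $\mathcal E$ below $\chi=\sqrt m$. For $m=o(K)$, they lose a factor of $2\sqrt m$ in strength against the optimal procedure.

## 7. The Computational Barrier

Tensor PCA of order $t$ asks for a test between $W$ and $\lambda v^{\otimes t}+W$. Here $v\in\mathbb R^d$ is a sign vector and $W$ is a standard Gaussian tensor.

**Tensor PCA conjecture.** For fixed $t\ge3$ and $\beta>0$, no randomized polynomial time test has vanishing error probabilities when $\lambda^2\le d^{t/2-\beta}$.

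This standard conjecture is not proved here. Evidence for it is given in [15, 18, 19].

**Theorem 7.1.** Fix integers $i,j\ge1$, and put $K=d^i$, $m=d^j$ and $t=2i+j$. Assume (A1)–(A3) and $\chi\le\sqrt m$.

Any test that detects $\mathcal E$, even only for $\Sigma=I$, yields a test with vanishing errors for tensor PCA of order $t$ at $\lambda^2=3\chi K/2$. The additional running time is $N^{O(1)}$.

Consequently, if the conjecture holds, $N\le K^{O(1)}$ and $\chi\le m^{1/2-\beta}$ for a fixed $\beta>0$, then no polynomial time test detects $\mathcal E$.

*Proof.* Group the tensor indices into a row index, a lag and a column index, using $i$, $j$ and $i$ of them. In the spiked case this gives blocks
$$T_l=\lambda a_luu^\top+W_l,\qquad u=v^{\otimes i},\quad a=v^{\otimes j}.$$
Multiply each block by an independent uniform sign. The noise remains standard Gaussian and independent of the signal, and $a$ becomes a sign vector.

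By (6.1) and (A3), the matrix with blocks $B_l=\theta a_luu^\top$ satisfies (A2) with high probability, and so belongs to $\mathcal E$. Since $\lambda^2=3N\theta^2/2$, the input is an observation of $\mathsf G(3N/2)$ with this $B$. In the unspiked case it is such an observation with $B=0$.

Apply Theorem 4.1(1) with $\epsilon=1/2$ and run the given test on the resulting series. Both error probabilities tend to zero.

Finally, $\chi\le m^{1/2-\beta}$ gives $\lambda^2\le\frac32d^{t/2-j\beta}$, which lies in the conjectured hard range. ∎

The exponent $m/\chi^2$ in Corollary 5.1 is also matched, up to its logarithm, by an unconditional bound on the degree of polynomial statistics in the Gaussian experiment.

**Theorem 7.2.** Let $\mathbb E_0$ refer to $T=W$. Let $\mathbb E_1$ refer to $T=\sqrt{\chi K}\,u(a\otimes u)^\top+W$, with independent sign vectors $u$ and $a$. Every polynomial $f(T)$ of degree at most $m/(16\chi^2)$ satisfies
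$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f .$$

*Proof.* Let $q$ be the degree. For a random signal $S$ in standard Gaussian noise, with independent copy $S'$, the Hermite expansion of the likelihood ratio [19] gives
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\;\sum_{j=1}^q\frac{\mathbb E\langle S,S'\rangle^j}{j!}.$$
Here $\langle S,S'\rangle=\chi K\langle u,u'\rangle^2\langle a,a'\rangle$. Comparison with Gaussian moments gives
$$\mathbb E\langle u,u'\rangle^{2j}\le2^jj!/K^j,\qquad0\le\mathbb E\langle a,a'\rangle^j\le(j/m)^{j/2}.$$
The $j$-th term is therefore at most $(2\chi\sqrt{j/m})^j\le2^{-j}$, and the sum is at most one. ∎

## 8. Conclusion and Discussions

The cost of using $m$ lags with unknown weights was determined for one weak Gaussian factor. For $m=o(K)$, it takes two forms.

When the factor may be correlated with past noise, the factor $\sqrt m$ in the threshold is statistically unavoidable. The EVD of the corrected augmented matrix attains it.

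When the factor is independent of the noise, the statistical threshold does not depend on $m$. It is reached in polynomial time for logarithmically many lags. For a growing number of lags, the EVD threshold can be improved by any constant factor in polynomial time. For polynomially many lags and polynomial $N$, an improvement by a power of $m$ would refute the tensor PCA conjecture.

The thresholds are proved for one factor, Gaussian autoregressive dynamics, vanishing serial dependence and $N\gg mK\log N$. The range $N=O(mK)$, non-Gaussian noise and the counting of several factors are not treated.

## Appendix: Proof of Lemma 4.1

The mean $\mathbb E\Gamma$ is the covariance of a stretch of $z$, so its bound follows from (A2).

Take any stretch of $n'$ observations and extend it by zeros to a sequence $\bar z$. Let $S$ be the sum of the outer products of all its windows of length $q$. Then $\|\mathbb ES\|\le4n'$, and $S$ is block Toeplitz with blocks $S_l=\sum_t\bar z_{t+l}\bar z_t^\top$. Therefore
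$$\|S-\mathbb ES\|\le\sup_\omega\|F(\omega)\|,\qquad F(\omega)=\sum_{|l|<q}(S_l-\mathbb ES_l)e^{\mathrm il\omega}.$$

Fix $\omega$ and a unit vector $v\in\mathbb C^K$. The variable $v^*F(\omega)v$ is a centred real quadratic form in a Gaussian vector whose covariance has norm at most $4$. Its matrix has spectral norm at most $2q$ and squared Frobenius norm at most $2qn'$. By the Hanson–Wright inequality, with probability at least $1-2e^{-t}$,
$$|v^*F(\omega)v|\le C(\sqrt{qn't}+qt).$$

The supremum over $v$ and $\omega$ is within a constant factor of the maximum over a $1/4$-net of the sphere and $8q$ equally spaced frequencies. The net has at most $9^{2K}$ points, and $\log q\le K$. A union bound with $t=CK$ gives, with probability at least $1-e^{-K}$,
$$\|S-\mathbb ES\|\le C(\sqrt{qKn'}+qK).\tag{A.1}$$

Apply this to the $n'=n+q-1$ observations that enter $\Gamma$. The difference $S-n\Gamma$ comes from incomplete windows. It is positive semidefinite and is dominated by the sum of the matrices $S$ formed from the first $q-1$ and the last $q-1$ observations. Its mean thus has norm at most $8q$. By (A.1), its own norm is at most $CqK$ with probability at least $1-2e^{-K}$. Dividing by $n\ge qK$ proves the lemma. ∎

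## References

1. Immanuel David Rajan M. *A QR Decomposition Approach to Factor Modeling of Multivariate Time Series.* M.S. thesis, IIT Madras, 2014. arXiv:1811.11302.
2. C. Lam, Q. Yao and N. Bathia. Estimation of latent factors for high-dimensional time series. *Biometrika*, 2011.
3. C. Lam and Q. Yao. Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.*, 2012.
4. Z. Li, Q. Wang and J. Yao. Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.*, 2017.
5. D. Bi, X. Han, A. Nie and Y. Yang. Spiked eigenvalues of high-dimensional sample autocovariance matrices: CLT and applications. arXiv:2201.03181.
6. M. Feldman. Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*, 2023.
7. J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 2018.
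8. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
9. A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
10. M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.
11. A. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Preprint, 2024.
12. P. Kothari and J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. Preprint, 2025.
13. U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.
14. Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Amer. Statist. Assoc.*, 2023.
15. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
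16. A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
17. G. Golubev, M. Nussbaum and H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.*, 2010.
18. S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.
19. D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
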